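\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nh}[1]{\|#1\|_{\mathcal{H}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Uniform Parametric Rates in Finite Mixture Models\\ and the Recovery of Component Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite mixtures whose components may come from different families, with no separation between the components, no lower bound on the weights and no bound on locations or scatter matrices. For analytic families, we determine which smooth linear functionals of the mixing measure can be estimated uniformly at the rate $1/\sqrt n$ for every number $K$ of components. They are exactly those that satisfy all the linear differential relations satisfied by the emission densities. One robust estimator achieves this rate for all of them, and every other such functional has minimax risk at least of order $n^{-A/K}$ for large $K$. In particular, the Gaussian and Student parts of a mixture, and their proportions, are estimable at the parametric rate in any dimension. Two Student families can be separated at this rate if and only if their degrees of freedom do not differ by an even integer. Finally, for $K$ Gaussian components and a bounded number of Cauchy components on the line, we show that the minimax risk for the Cauchy proportion is of order $\min\{1,e^{\Theta(\sqrt K)}/\sqrt n\}$.
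\end{abstract}

\section{Introduction}
A finite mixture has a density of the form
\begin{equation}\label{eq:mix}
p_\mu=\sum_{k=1}^K w_kf_{\theta_k},\qquad \mu=\sum_{k=1}^K w_k\delta_{\theta_k}.
\end{equation}
The emission densities $f_{\theta_k}$ need not be of one type. For instance, Gaussian components may describe regular subpopulations and heavy-tailed ones anomalous subpopulations. One then wants to know what share of the population belongs to each type, and how that share is distributed.

Lecestre \cite{L} showed that the $\rho$-estimators of Baraud \& Birg\'e \cite{BB} estimate $p_\mu$ robustly and at a nearly parametric rate, without any restriction on locations and scales. He also proved (\cite{L}, Theorem 9) that in a mixture of Gaussian and Cauchy distributions the types and parameters of the components can be recovered. The two results differ in nature. The first is uniform over the model. The second requires the exact number of components, and holds for $n\geq n_0(P^*)$ with a constant $C(P^*)$, both depending on the unknown distribution $P^*$. As explained in \cite{L}, the difficulty is to bound the distance between two mixtures from below.

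For the parameters themselves, a uniform parametric rate is impossible. Heinrich \& Kahn \cite{HK} showed that the minimax Wasserstein rate for $\mu$ is $n^{-1/(4K-2)}$ in strongly identifiable one-parameter families. Ho \& Nguyen \cite{HN} showed that partial differential equations satisfied by $f_\theta$ cause a further slowdown; see \cite{ZZ,W} for recent work on the Gaussian case. On the other hand, the moments of $\mu$ can be estimated at the rate $1/\sqrt n$, in Gaussian location mixtures (Wu \& Yang \cite{WY}) and on compact parameter sets when enough derivatives of $f_\theta$ are linearly independent (Wei \emph{et al.} \cite{WMN}). These assumptions exclude both the Gaussian and the Cauchy location-scale families. Moreover, the Cauchy proportion is not the expectation of any bounded statistic, because the Cauchy distribution is itself a continuous Gaussian mixture. To our knowledge, no uniform rate was known for this proportion.

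Our main result is a criterion for smooth functionals $\mu[\chi]=\sum_kw_k\chi(\theta_k)$ in analytic families. The functional is estimable at the rate $1/\sqrt n$, uniformly and for every $K$, if and only if $\chi$ satisfies every linear differential relation that $\theta\mapsto f_\theta$ satisfies. Otherwise the exponent of the minimax rate is $O(1/K)$. In that case identifiability alone still gives a uniform polynomial rate. No compactness is required of locations and scatter matrices.

We then apply the criterion to component types. The proportions and densities of the Gaussian and Student parts of a mixture are estimable at the rate $1/\sqrt n$, even when the degrees of freedom are only known to lie in a compact interval. The same holds for Cauchy against Student $t_2$ components, but it fails for Cauchy against Student $t_3$ components. For the Gaussian--Cauchy model of \cite{L}, a separate argument gives explicit constants. With a bounded number of Cauchy components, their proportion can be estimated consistently in the presence of up to about $\log^2n$ Gaussian components, and this order is optimal.

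The general upper bound combines two ideas from elsewhere. We group the components into clusters that drift apart under the affine group, as in concentration-compactness \cite{Lions} and, for Gaussian mixtures, in Moitra \& Valiant \cite{MV}. Within a cluster we resolve singularities, a method brought to statistics by Watanabe \cite{Wat}. The explicit bound uses the heat-flow count of sign changes of Kalai \emph{et al.} \cite{KMV}, which we apply to an oscillating perturbation of the Cauchy tail.

Section \ref{sec:frame} sets the framework. Section \ref{sec:main} gives the estimator and the criterion, and Section \ref{sec:types} treats mixtures of several emission models. The proofs are in the appendix, with those of the lemmas at the end.

\section{The statistical framework}\label{sec:frame}
The observations $X_1,\dots,X_n$ are independent, with values in $\R^d$ and distributions $P_1^*,\dots,P_n^*$. We write $\overline P^*=n^{-1}\sum_iP_i^*$, and $P_n$ for the empirical measure.

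An invertible affine map $g(x)=z+Ax$ acts isometrically on $L^1=L^1(\R^d)$ by $T_gu(x)=|\det A|^{-1}u(g^{-1}x)$. We fix a closed subgroup $G$ of the affine group and probability densities $f_s$, $s\in S$. The set $S$ of shapes is a finite disjoint union of compact real-analytic manifolds without boundary, possibly points. We set
\[
\Theta=G\times S,\qquad f_\theta=T_gf_s\quad\text{for }\theta=(g,s).
\]
The group acts on $\Theta$ by left multiplication, and $f_{g\theta}=T_gf_\theta$. A shape parameter in an interval $[a,b]$ is covered by writing it as $a+(b-a)\sin^2s$, with $s$ on a circle. The full affine group gives unrestricted location-scatter families. The trivial group gives families indexed by a compact box.

\begin{assumption}\label{as:f}
The map $f:\theta\mapsto f_\theta$ is real-analytic from $\Theta$ to $L^1$, that is, locally the sum of a normally convergent power series.
\end{assumption}

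Let $\M_K$ be the set of probability measures on $\Theta$ with at most $K$ atoms. For a finitely supported signed measure $\eta$ we write $\eta[\chi]=\int\chi\,d\eta$ and $p_\eta=\eta[f]$. We denote by $P_\mu$ the distribution with density $p_\mu$. Our target is $\mu[\chi]$, where $\chi$ takes values in a separable Banach space.

\begin{assumption}\label{as:chi}
The map $\chi$ is $C^\infty$. In every chart, each derivative of $\chi_g:\theta\mapsto\chi(g\theta)$, including that of order zero, is bounded on compact sets uniformly in $g\in G$.
\end{assumption}

A \emph{local operator} is an expression $D[\chi]=\sum_{i=1}^mc_i\,\partial^{\alpha_i}\chi(\theta_i)$, where $c_i\in\R$, the points $\theta_i\in\Theta$ are arbitrary and the derivatives are taken in charts. We call $D$ a \emph{relation} if $D[f]=0$. We say that $\chi$ is
\begin{itemize}
\item \emph{compatible} if $D[\chi]=0$ for every relation $D$;
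\item \emph{identifiable} if $D[\chi]=0$ for every relation $D$ of order zero.
\end{itemize}
The second property means that $p_\mu=p_{\mu'}$ implies $\mu[\chi]=\mu'[\chi]$ for all finite mixtures. Both properties pass from $\chi$ to $\chi_g$, because $D[f_{g\,\cdot}]=T_gD[f]$.

For a finite signed measure $Q$, or its density, we set $\nh{Q}=\sup_H|Q(H)|$, where $H$ ranges over half-spaces. This norm is invariant under each $T_g$. For two probabilities, $\nh{P-Q}$ is at most their total variation distance, hence at most $\sqrt2$ times their Hellinger distance. Finally,
\[
R_n(\chi,K)=\inf_{\hat\chi}\sup_{\mu\in\M_K}\mathbb E_\mu\|\hat\chi-\mu[\chi]\|
\]
is the minimax risk for i.i.d.\ observations with distribution $P_\mu$. The positive constants $c$ and $C$ may change from line to line.

\section{Estimation of functionals of the mixing measure}\label{sec:main}
Assumptions \ref{as:f} and \ref{as:chi} are in force throughout this section.

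\subsection{Construction of the estimator}
We use a minimum distance estimator, whose robustness is classical \cite{DL}. Given a nonempty model $\M\subset\M_K$, let $\hat\mu$ be the first element of a fixed dense sequence in $\M$ such that
\begin{equation}\label{eq:est}
\nh{P_{\hat\mu}-P_n}<\inf_{\mu\in\M}\nh{P_\mu-P_n}+n^{-1/2}.
\end{equation}
It does not depend on $\chi$. We make no claim about its computational cost.

\subsection{The performance of the estimator}
The key result is a lower bound on the distance between two mixtures that holds on the whole model.

\begin{theorem}\label{th:inv}
Let $K\geq1$. If $\chi$ is identifiable, there exist $\alpha\in(0,1]$ and $C$, depending only on $f$, $\chi$ and $K$, such that
\begin{equation}\label{eq:inv}
\|\mu[\chi]-\mu'[\chi]\|\leq C\,\nh{p_\mu-p_{\mu'}}^{\alpha}\qquad\text{for all }\mu,\mu'\in\M_K.
\end{equation}
If $\chi$ is compatible, one can take $\alpha=1$.
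\end{theorem}

\begin{theorem}\label{th:est}
Let $\chi$ and $\alpha$ be as in Theorem \ref{th:inv}. There is $C=C(f,\chi,K)$ such that for all $n\geq1$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
\|\hat\mu[\chi]-\mu[\chi]\|\leq C\left(\nh{\overline P^*-P_\mu}+\sqrt{\frac{1+\xi}{n}}\right)^{\alpha}\qquad\text{for all }\mu\in\M.
\]
\end{theorem}

For compatible $\chi$, the error is thus of order $\epsilon+n^{-1/2}$ when a fraction $\epsilon$ of the distribution is contaminated. Theorem \ref{th:inv} also applies to any other estimator with values in $\M_K$. In particular, it turns the Hellinger bounds of \cite{L} for $\rho$-estimators into uniform bounds on $\hat\mu[\chi]$.

\subsection{Necessity of the criterion}
\begin{theorem}\label{th:conv}
If $\chi$ is not compatible, there exist $A$ and $K_0$ such that for every $K\geq K_0$,
\[
\liminf_{n\to\infty}\,n^{A/K}R_n(\chi,K)>0.
\]
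\end{theorem}

Theorems \ref{th:est} and \ref{th:conv} give the following characterization.

\begin{corollary}\label{cor}
The following statements are equivalent.
\begin{itemize}
\item[a)] The map $\chi$ is compatible.
\item[b)] For every $K$, $R_n(\chi,K)=O(n^{-1/2})$.
\item[c)] There is $\gamma>0$ such that for every $K$, $R_n(\chi,K)=O(n^{-\gamma})$.
\end{itemize}
\end{corollary}

\begin{example}
Take $d=1$, parameters in a compact rectangle, and $\chi$ smooth on it. The density of $\mathcal N(z,v)$ satisfies $\partial_vf=\frac12\partial_z^2f$. Modulo this equation, a local operator involves only the derivatives $\partial_z^kf$ at finitely many points, and these are linearly independent. Hence the parametric rate holds for all $K$ exactly when $\chi$ solves the same heat equation. It fails for the within-component variance $\sum_kw_kv_k$.

The Cauchy density is $\pi^{-1}\Im(x-z-i\sigma)^{-1}$, which is harmonic in $(z,\sigma)$. Modulo Laplace's equation only $\partial_z^kf$ and $\partial_z^k\partial_\sigma f$ remain, and they are independent by uniqueness of partial fractions. Hence the compatible maps are the harmonic ones. The parametric rate holds for $\sum_kw_k\sigma_k$ and fails for $\sum_kw_k\sigma_k^2$.
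\end{example}

\section{Mixtures based on several emission models}\label{sec:types}
\subsection{Estimation of the part of each type}
Split $S$ into open and closed subsets $S_j$, called types, and let $\Theta_j=G\times S_j$. The \emph{proportion} and the \emph{part} of type $j$ are
\[
W_j=\mu(\Theta_j),\qquad p_j=\sum_{k:\,\theta_k\in\Theta_j}w_kf_{\theta_k}.
\]
They correspond to $\chi=\mathbf 1_{\Theta_j}$ and to the $L^1$-valued map $\chi=f\mathbf 1_{\Theta_j}$. Both maps satisfy Assumption \ref{as:chi}. We write $\hat W_j$ and $\hat p_j$ for their values at $\hat\mu$.

Now let $G$ be the full affine group and let $I_1,\dots,I_J\subset(0,\infty)$ be disjoint compact intervals, possibly points. Type $0$ is Gaussian. Type $j\in\{1,\dots,J\}$ consists of the affine images of the Student densities
\[
t_\nu(x)=c_\nu(1+|x|^2)^{-(\nu+d)/2},\qquad\nu\in I_j.
\]
If $d=1$, the logistic family may be added as a further type. We call the model \emph{resonant} if $\nu-\nu'\in2\mathbb Z$ for some $\nu\in I_i$ and $\nu'\in I_j$ with $i\neq j$.

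\begin{lemma}\label{lem:an}
This model satisfies Assumption \ref{as:f}.
\end{lemma}

\begin{theorem}\label{th:types}
If the model is not resonant, then for every $K$ there is $C=C(d,K,I_1,\dots,I_J)$ such that for all $n\geq 1$ and $\xi>0$, with probability at least $1-e^{-\xi}$, for all $\mu\in\M$,
\[
\sum_j|\hat W_j-W_j|\leq\sum_j\|\hat p_j-p_j\|_1\leq C\left(\nh{\overline P^*-P_\mu}+\sqrt{\frac{1+\xi}n}\right).
\]
If it is resonant, all parts are still estimable at a uniform polynomial rate for each $K$. However, for large $K$, the minimax risk for the proportion of a type involved in a resonance is at least of order $n^{-A/K}$, with $A$ independent of $K$.
\end{theorem}

The first bound also controls the classification of observations by type, since
\[
\int\left|\frac{\hat p_j}{p_{\hat\mu}}-\frac{p_j}{p_\mu}\right|dP_\mu\leq\|\hat p_j-p_j\|_1+\|p_{\hat\mu}-p_\mu\|_1.
\]
It also reduces parameter estimation to one family at a time. Suppose, for instance, that $\M$ allows a single component $f_\theta$ of type $j$. Then $W_j\|f_{\hat\theta}-f_\theta\|_1\leq2\|\hat p_j-p_j\|_1$. This component is therefore estimated at the rate $1/(W_j\sqrt n)$, however many of the other components collide.

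\subsection{The dependence on the order \texorpdfstring{$K$}{K}}
The constants above come from a compactness argument and are not explicit. For the Gaussian--Cauchy model on $\R$ we can say more.

\begin{theorem}\label{th:gc}
Let $K,M\geq1$. Let $u$ be a real linear combination of $K$ Gaussian densities and $v$ a real linear combination of $M$ Cauchy densities, with arbitrary locations and scales. Then, for a universal constant $C$,
\[
\|u\|_1+\|v\|_1\leq e^{CM^2(\sqrt K+\log M)}\,\nh{u+v}.
\]
\end{theorem}

Let $r_n(K,M)$ be the minimax mean absolute error for the Cauchy proportion, over all mixtures of at most $K$ Gaussian and at most $M$ Cauchy distributions.

\begin{theorem}\label{th:order}
There are universal constants $c,C>0$ such that for all $n,K,M\geq1$,
\[
c\min\left\{1,\frac{e^{c\sqrt K}}{\sqrt n}\right\}\leq r_n(K,M)\leq\min\left\{1,\frac{e^{CM^2(\sqrt K+\log M)}}{\sqrt n}\right\}.
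\]
Moreover, $\liminf_{n\to\infty}\sqrt n\,r_n(K,M)\geq ce^{cM}$.
\end{theorem}

For fixed $M$, the two bounds agree up to the constant in the exponent and a constant factor. Uniformly consistent estimation is then possible when $K\leq c(M)\log^2n$ and impossible when $K\geq C\log^2n$. The upper bound holds unchanged in $\R^d$, because projecting on one coordinate preserves types and weights. We do not determine the exact dependence on $M$, which for fixed $K$ lies between $e^{cM}$ and $e^{O(M^2\log M)}$.

\appendix
\section{Main results}
\subsection*{Proof of Theorem \ref{th:inv}}
We use two lemmas. The first handles components that stay together, and the second components that drift apart.

\begin{lemma}\label{lem:normal}
Let $\Phi$ be an $L^1$-valued analytic map near $y_\infty\in\R^m$ whose germ at $y_\infty$ is not zero.
\begin{itemize}
\item[a)] Let $y_n\to y_\infty$. There are a closed cube $U$ centered at $0$, a multi-index $\kappa$, and maps $\beta$ and $\Psi$ analytic near $U$, such that
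\[
\beta(0)=y_\infty,\qquad\Phi(\beta(t))=t^\kappa\Psi(t)\ \text{ on }U,\qquad\Psi(0)\neq0,
\]
and along a subsequence $y_n=\beta(t_n)$ with $t_n\to0$.
\item[b)] If $\Phi(y_\infty)=0$, there are $C,\alpha>0$ such that $\operatorname{dist}(y,\{\Phi=0\})\leq C\|\Phi(y)\|_1^\alpha$ near $y_\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:apart}
Let $v_1,\dots,v_r\in L^1$ with $v_1\neq0$. For $2\leq i\leq r$, let $|\epsilon_{i,n}|\leq1$ and let $(h_{i,n})_n$ leave every compact subset of the affine group. Then
\[
\liminf_{n\to\infty}\Big\|v_1+\sum_{i=2}^r\epsilon_{i,n}T_{h_{i,n}}v_i\Big\|_{\mathcal H}>0.
\]
\end{lemma}

In this proof $n$ indexes a sequence, and we pass to subsequences freely. Suppose that the theorem fails. Then there are differences $\eta_n$ of two elements of $\M_K$ such that
\begin{equation}\label{eq:contra}
\|\eta_n[\chi]\|>n\,\nh{p_{\eta_n}}^{\alpha_n},
\end{equation}
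where $\alpha_n=1$ in the compatible case and $\alpha_n=1/n$ in the identifiable case.

\medskip\noindent\emph{Step 1: clusters.}
Write $\eta_n=\sum_{k=1}^{2K}b_{k,n}\delta_{(g_{k,n},s_{k,n})}$ with $|b_{k,n}|\leq1$. We may assume that $b_{k,n}$ and $s_{k,n}$ converge. We may also assume that each $g_{k,n}^{-1}g_{l,n}$ either converges in $G$ or leaves every compact subset of $G$. Since $G$ is closed, in the second case it leaves every compact subset of the affine group. Convergence defines an equivalence relation on the indices, whose classes we call clusters.

For each cluster $i$, let $\gamma_{i,n}$ be the group element of one fixed member. Let $y_{i,n}$ be the list of the coefficients $b_{k,n}$ and the points $(\gamma_{i,n}^{-1}g_{k,n},s_{k,n})$, for $k$ in the cluster. Then $y_{i,n}$ converges to some $y_{i,\infty}$, near which we fix analytic coordinates. For a list $y=(b_k,\theta_k)_k$ close to $y_{i,\infty}$, set
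\[
\Phi_i(y)=\sum_kb_kf_{\theta_k},\qquad F_{i,g}(y)=\sum_kb_k\chi_g(\theta_k).
\]
The map $\Phi_i$ is analytic, and
\begin{equation}\label{eq:split}
p_{\eta_n}=\sum_iT_{\gamma_{i,n}}\Phi_i(y_{i,n}),\qquad\eta_n[\chi]=\sum_iF_{i,\gamma_{i,n}}(y_{i,n}).
\end{equation}
By identifiability, $F_{i,g}$ vanishes wherever $\Phi_i$ does. We may thus discard the clusters for which the germ of $\Phi_i$ is zero. For the others, Lemma \ref{lem:normal}a gives
\[
\Phi_i(y_{i,n})=a_{i,n}(v_i+o(1))\quad\text{in }L^1,\qquad a_{i,n}=t_{i,n}^{\kappa_i},\quad v_i=\Psi_i(0)\neq0.
\]

\medskip\noindent\emph{Step 2: different clusters do not cancel.}
We may assume that $|a_{1,n}|=\max_i|a_{i,n}|$. This number is positive, since otherwise $\eta_n[\chi]=0$, contrary to \eqref{eq:contra}. Apply $T_{\gamma_{1,n}}^{-1}$ to the first identity in \eqref{eq:split} and divide by $a_{1,n}$. Lemma \ref{lem:apart} and the invariance of $\nh{\cdot}$ give, for large $n$,
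\begin{equation}\label{eq:nocancel}
\max_i|a_{i,n}|\leq C\nh{p_{\eta_n}}.
\end{equation}

\medskip\noindent\emph{Step 3: the compatible case.}
Fix a cluster and drop its index. Let $t\in U$ satisfy $t_l=0$ for some coordinate $l$, and let $0\leq r<\kappa_l$. By the chain rule there is a local operator $D$, independent of $\chi$ and $g$, such that
\[
D[\chi_g]=\partial_l^r(F_g\circ\beta)(t),\qquad D[f]=\partial_l^r(\Phi\circ\beta)(t).
\]
The second quantity is zero because $\Phi\circ\beta=t^\kappa\Psi$. So $D$ is a relation, and the first quantity is zero as well. Hence $F_g\circ\beta$ vanishes to order $\kappa_l$ on $\{t_l=0\}$, for every $l$. Taylor's formula, applied in each variable in turn, gives
\[
\|F_g(\beta(t))\|\leq|t^\kappa|\sup_U\|\partial^\kappa(F_g\circ\beta)\|\leq C|t^\kappa|\qquad(t\in U).
\]
By Assumption \ref{as:chi}, $C$ does not depend on $g$. With \eqref{eq:split} and \eqref{eq:nocancel} we get $\|\eta_n[\chi]\|\leq C\nh{p_{\eta_n}}$, which contradicts \eqref{eq:contra}.

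\medskip\noindent\emph{Step 4: the identifiable case.}
Near $y_{i,\infty}$, the maps $F_{i,g}$ are bounded and Lipschitz uniformly in $g$, and they vanish on $\{\Phi_i=0\}$. It follows that $\|F_{i,g}(y_{i,n})\|\leq C|a_{i,n}|^\alpha$ for some $\alpha\in(0,1]$. This is Lemma \ref{lem:normal}b if $\Phi_i(y_{i,\infty})=0$, and otherwise $|a_{i,n}|$ is bounded below. Thus $\|\eta_n[\chi]\|\leq C\nh{p_{\eta_n}}^\alpha$. Since $\nh{p_{\eta_n}}\leq1$, this contradicts \eqref{eq:contra} for large $n$. \qed

\subsection*{Proof of Theorem \ref{th:est}}
Half-spaces have VC dimension $d+1$. Symmetrization and Dudley's entropy bound \cite{VW}, which only require independence, give $\mathbb E\nh{P_n-\overline P^*}\leq C\sqrt{d/n}$. By the bounded differences inequality, with probability at least $1-e^{-\xi}$,
\[
\nh{P_n-\overline P^*}\leq C\sqrt{d/n}+\sqrt{\xi/(2n)}.
\]
By \eqref{eq:est}, every $\mu\in\M$ satisfies
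\begin{equation}\label{eq:md}
\nh{P_{\hat\mu}-P_\mu}\leq2\nh{P_n-\overline P^*}+2\nh{\overline P^*-P_\mu}+n^{-1/2}.
\end{equation}
We conclude with \eqref{eq:inv}. \qed

\subsection*{Proof of Theorem \ref{th:conv}}
We use Le Cam's two-point bound. If the laws of the sample under two distributions are within $1/2$ in total variation, and the two values of the target are at distance $\Delta$, then the minimax risk is at least $\Delta/4$.

Let $D$ be a relation with $D[\chi]\neq0$. By polarization, mixed partial derivatives are linear combinations of directional derivatives. So, for every smooth $\varphi$,
\[
D[\varphi]=\sum_{i=1}^qc_i(\varphi\circ\gamma_i)^{(r_i)}(0),
\]
where the $\gamma_i$ are line segments in charts. Let $r=1+\max_ir_i$ and $N=\lfloor(K-1)/q\rfloor$, and assume that $K$ is so large that $N>r$. By inverting a Vandermonde matrix, choose $a_{il}$ with $\sum_{l=0}^{N-1}a_{il}l^j=r_i!\,\mathbf 1_{j=r_i}$ for $0\leq j<N$. For small $t>0$, set
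\[
\eta_t=\sum_{i=1}^qc_it^{r-r_i}\sum_{l=0}^{N-1}a_{il}\delta_{\gamma_i(lt)}.
\]
Taylor's formula gives $\eta_t[\varphi]=t^rD[\varphi]+O(t^N)$, with no remainder when $\varphi=1$. Since $D[1]=\int D[f]\,dx=0$, the measure $\eta_t$ has total mass zero. Its total variation tends to $0$ with $t$. Therefore, for a fixed $\theta_0\in\Theta$ and small $t$, the measures
\[
\mu_\pm=\eta_t^\pm+(1-\eta_t^+(\Theta))\delta_{\theta_0}
\]
belong to $\M_K$. They satisfy $\|p_{\mu_+}-p_{\mu_-}\|_1\leq Ct^N$ and $\|\mu_+[\chi]-\mu_-[\chi]\|\geq ct^r$. Take $t=(Cn)^{-1/N}$. The two-point bound gives $R_n(\chi,K)\geq c'n^{-r/N}$ for large $n$, and $r/N\leq2qr/K$ for large $K$. \qed

\section{Component types}
\subsection*{Proof of Theorem \ref{th:types}}
Let $D$ be a relation and $v_j=D[f\mathbf 1_{\Theta_j}]$. The functions $v_j$ are continuous and $\sum_jv_j=0$ everywhere. Restrict this identity to an arbitrary line, parametrized by $x\in\R$.

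The Gaussian and logistic terms extend meromorphically to $\mathbb C$ and decay exponentially on $\R$. The Student terms are sums of polynomials times $Q_\zeta^{-(\nu+d)/2-k}(\log Q_\zeta)^l$, where $k,l\geq0$ are integers, $Q_\zeta(x)=(x-\zeta)(x-\bar\zeta)$ and $\Im\zeta>0$. Grouping them by the fractional part $a\in[0,1)$ of $(\nu+d)/2$, we write their sum as
\[
\sum_{\zeta,a,l}R_{\zeta,a,l}\,Q_\zeta^{-a}(\log Q_\zeta)^l,\qquad R_{\zeta,a,l}\text{ rational}.
\]
Fix $\zeta$. Continue the identity analytically to a point near $\zeta$, avoiding the singularities, and then turn $m$ times around $\zeta$. The terms not indexed by $\zeta$ are unchanged by these turns. Hence
\[
\sum_{a,l}R_{\zeta,a,l}\,Q_\zeta^{-a}e^{-2\pi ima}(\log Q_\zeta+2\pi im)^l
\]
does not depend on $m$. The sequences $m\mapsto m^le^{-2\pi ima}$ are linearly independent. Looking at the highest power of $m$ for each $a$, we get $R_{\zeta,a,l}=0$ unless $a=l=0$. The remaining sum $\sum_\zeta R_{\zeta,0,0}$ is rational and decays exponentially, so it is zero too.

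The logistic term, if present, is therefore the opposite of the Gaussian one, and decays faster than any exponential. For large $x$ it is a convergent series $\sum_\lambda P_\lambda(x)e^{-\lambda x}$, with polynomials $P_\lambda$ of bounded degree and $\lambda$ in a finite union of arithmetic progressions. A first nonzero term would dominate the series. So the logistic term vanishes for large $x$, hence everywhere by analyticity. The Gaussian term then vanishes as well.

\medskip\noindent\emph{The non-resonant case.}
Each value of $a$ comes from a single type. So every $v_j$ vanishes on every line. The maps $f\mathbf 1_{\Theta_j}$ are thus compatible, and Theorem \ref{th:est} applies with $\alpha=1$.

\medskip\noindent\emph{The resonant case.}
If $D$ has order zero, each $R_{\zeta,a,0}Q_\zeta^{-a}$ is a combination of distinct negative powers of $Q_\zeta$, one for each value of $\nu$. We have shown that it vanishes when $a\neq0$. For $a=0$ the sum over $\zeta$ vanishes and its terms have different poles, so each term vanishes. Thus the contribution of every $\nu$ is zero. The maps $f\mathbf 1_{\Theta_j}$ are identifiable, and Theorem \ref{th:est} gives a polynomial rate.

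For the lower bound, let $\Lambda_su(x)=e^{-sd}u(e^{-s}x)$. A direct computation gives
\[
(1-\nu^{-1}\partial_s)\Lambda_st_\nu\big|_{s=0}=t_\nu+\nu^{-1}\operatorname{div}(xt_\nu)=\frac{\nu+d}{\nu}\,\frac{t_\nu}{1+|x|^2}=t_{\nu+2}.
\]
The last equality holds because both sides are proportional and integrate to one. Since the $\Lambda_s$ form a group, iteration yields
\[
t_{\nu+2k}-\prod_{l=0}^{k-1}\Big(1-\frac{\partial_s}{\nu+2l}\Big)\Lambda_st_\nu\Big|_{s=0}=0.
\]
If $\nu$ and $\nu+2k$ belong to different types, this relation takes the values $-1$ and $1$ on the indicators of these types. The indicators are not compatible, and Theorem \ref{th:conv} applies. \qed

\subsection*{Proof of Theorem \ref{th:gc}}
We show that $v$ is close to a power function on a long range of scales, and that $u$ cannot be. A function has $k$ sign changes if it takes strictly alternating signs at $k+1$ increasing points.

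\begin{lemma}\label{lem:tail}
Let $v\neq0$ be a real linear combination of $M$ Cauchy densities and let $T\geq\log(16M)$. There exist $z\in\R$, $\rho>0$, a real $a\neq0$ and an integer $m\in[2,2M]$ such that
\[
\left|\frac{v(z+x)}{ax^{-m}}-1\right|\leq e^{-T}\quad\text{for }\rho\leq x\leq e^T\rho,\qquad\|v\|_1\leq e^{CM^2T}|a|\rho^{1-m},
\]
where $C$ is universal.
\end{lemma}

\begin{lemma}\label{lem:sign}
Let $E(x)=\int_0^\infty e^{-\lambda x}\omega(d\lambda)$ be finite for $x>0$, where $\omega$ is a nonnegative measure. If $u$ is a real linear combination of $K$ Gaussian densities, then $E+u$ has at most $2K$ sign changes on $(0,\infty)$, and $u$ has at most $2K$ sign changes on $\R$.
\end{lemma}

Assume $v\neq0$ and apply Lemma \ref{lem:tail} with $T=8\sqrt K+\log(16M)$. After applying one map $T_g$ and one scalar factor to both $u$ and $v$, we may assume that $z=0$ and $\rho=a=1$. Then $\|v\|_1\leq e^{CM^2T}$. Set $\tau=T/4$ and
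\[
E(x)=x^{-m}\big(1+e^{-T/2}\cos(\tau\log x)\big).
\]
Euler's integral gives
\[
E(x)=\int_0^\infty e^{-\lambda x}\lambda^{m-1}\left[\frac1{\Gamma(m)}+e^{-T/2}\Re\frac{\lambda^{i\tau}}{\Gamma(m+i\tau)}\right]d\lambda.
\]
The bracket is nonnegative, because
\[
\frac{|\Gamma(m+i\tau)|}{\Gamma(m)}\geq|\Gamma(1+i\tau)|=\sqrt{\frac{\pi\tau}{\sinh\pi\tau}}\geq e^{-\pi\tau/2}\geq e^{-T/2}.
\]
So Lemma \ref{lem:sign} applies to $E$.

For $1\leq k\leq2K+2$, let $J_k=\{x>0:|\tau\log x-k\pi|\leq\pi/3\}$. These intervals lie in $[1,e^T]$, since $(2K+3)\pi\leq16K\leq\tau T$. On $J_k$ we have
\[
(-1)^k(E-v)\geq x^{-m}\big(\tfrac12e^{-T/2}-e^{-T}\big)\geq e^{-T}x^{-m}.
\]
Therefore
\[
(-1)^k\int_{J_k}(E-v)\geq\frac{2\pi}{3\tau}e^{-mT}\geq e^{-(2M+1)T}.
\]
Suppose that $|\int_{J_k}(u+v)|<e^{-(2M+1)T}$ for all $k$. Then $(-1)^k\int_{J_k}(E+u)>0$ for all $k$, so $E+u$ has $2K+1$ sign changes. This contradicts Lemma \ref{lem:sign}. An interval is the difference of two half-lines, so $2\nh{u+v}\geq e^{-(2M+1)T}$. Hence
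\[
\|v\|_1\leq e^{C'M^2T}\nh{u+v},
\]
which is also true when $v=0$. Finally, the bound on the sign changes of $u$ gives
\[
\|u\|_1\leq(4K+2)\nh{u}\leq(4K+2)\big(\nh{u+v}+\|v\|_1\big),
\]
and the theorem follows. \qed

\subsection*{Proof of Theorem \ref{th:order}}
For the upper bound, let $\M$ be the model in question. Apply Theorem \ref{th:gc}, with $2K$ and $2M$ terms, to $p_{\hat\mu}-p_\mu$, and take expectations in \eqref{eq:md}.

For the lower bounds we use two points. By Pinsker's inequality, the two-point bound applies to densities $q_0,q_1$ as soon as $n\int(q_1-q_0)^2/q_0\leq1/2$.

\medskip\noindent\emph{Dependence on $K$.}
The construction follows the usual one for exponential sums \cite{BH}. Let $\phi_s$ be the density of $\mathcal N(0,e^{2s})$. The standard Cauchy density is $t_1=\int\phi_s\,\omega(ds)$, where $\omega$ is the law of $-\log|Z|$ and $Z$ is standard normal. For an integer $N\geq1$ we have $\omega(|s|>N)\leq2e^{-N}$.

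By Lemma \ref{lem:an} and scale invariance, there is $\delta>0$ such that on every interval of length $\delta$, the map $s\mapsto\phi_s$ is within $Ce^{-N}$ in $L^1$ of a polynomial of degree $N$. Cut $[-N,N]$ into $O(N)$ such intervals. On each one, Carath\'eodory's theorem replaces $\omega$ by a nonnegative measure with at most $N+1$ atoms and the same moments of orders $0,\dots,N$. Move the remaining mass to one point. This uses $O(N^2)$ atoms. So for each $K$ there is a mixture $u$ of at most $K$ Gaussian densities with $\|u-t_1\|_1\leq Ce^{-c\sqrt K}$.

Let $q_0=(t_1+u)/2$ and $q_1=q_0+\epsilon(t_1-u)$, with $0<\epsilon\leq1/2$. The Cauchy proportions differ by $\epsilon$, and $\int(q_1-q_0)^2/q_0\leq2\epsilon^2\|u-t_1\|_1$. The choice $\epsilon=\frac12\min\{1,(n\|u-t_1\|_1)^{-1/2}\}$ gives the first lower bound.

\medskip\noindent\emph{Dependence on $M$.}
By the first lower bound we may assume that $M$ is large. Let $\phi(x)=\pi^{-1/2}e^{-x^2}$ and $b(x)=(1+x^2/M)^{-1}$. Saff \emph{et al.} \cite{SSV} proved that there are polynomials $P_M$ of degree less than $M$ with
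\[
\sup_{y\geq0}\big|e^{-y}-P_M(y)(1+y/M)^{-M}\big|\leq Ce^{-cM}.
\]
So there is a polynomial $Q$ of degree at most $M$, with $Q(0)=0$, such that $|\phi-Q(b)|\leq Ce^{-cM}$ on $\R$. In particular $|Q|\leq C$ on $[0,1]$, and Markov's inequality for polynomials gives $|Q(b)|\leq CM^2b$. Since $\phi\leq b$, we obtain
\[
\int\frac{(\phi-Q(b))^2}{b}\leq Ce^{-cM/4}M^{7/2}\int b^{3/4}\leq Ce^{-c'M}.
\]
For $1\leq k\leq M$, the function $b^k$ is a multiple of $\partial_s^{k-1}(s+x^2)^{-1}$ at $s=M$. Finite differences at $s=M,M+h,\dots,M+(M-1)h$ approximate it with an error $o(1)\,b$ as $h\to0$. We thus find a combination $v$ of $M$ Cauchy densities, one of them proportional to $b$, with $\int(\phi-v)^2/b\leq Ce^{-c'M}$. Adding a multiple of $b$ to $v$, we arrange that $\int v=1$. This is an orthogonal projection of $\phi-v$ in $L^2(dx/b)$, so the bound is preserved.

Let $q_0$ be the mixture of $\phi$ and these $M$ Cauchy densities with equal weights. Then $q_0\geq cM^{-3/2}b$. For small $\epsilon$, the density $q_1=q_0+\epsilon(\phi-v)$ belongs to the model, and its Cauchy proportion differs from that of $q_0$ by $\epsilon$. Also $\int(q_1-q_0)^2/q_0\leq C\epsilon^2e^{-c''M}$. For large $n$ we may take $\epsilon^2=e^{c''M}/(2Cn)$, which proves the last claim. \qed

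\section{Lemmas}
\subsection*{Proof of Lemma \ref{lem:an}}
Write $f_\theta(x)=|\det B|\,f_s(Bx-b)$, and let $(B,b,\nu)$ vary in a small complex neighborhood of a real point. Near that point, $|\det B|$ extends as $\pm\det B$. For real $x$, the vector $y=Bx-b$ satisfies $|\Im y|\leq\frac1{10}(1+|\Re y|)$ and $1+|\Re y|\geq c(1+|x|)$. Hence
\[
\Re\Big(1+\sum_iy_i^2\Big)\geq\tfrac12(1+|\Re y|^2),
\]
and for $d=1$ we also have $|\cosh(y/2)|\geq ce^{|\Re y|/2}$. The Gaussian, Student and logistic densities are therefore holomorphic in the parameters and bounded by a fixed integrable function of $x$. By Cauchy's estimates, their Taylor series converge normally in $L^1$, and their derivatives may be computed pointwise. \qed

\subsection*{Proof of Lemma \ref{lem:normal}}
The ring of real-analytic germs at $y_\infty$ is Noetherian. So the ideal generated by the germs $\ell\circ\Phi$, $\ell\in(L^1)^*$, is generated by finitely many of them, say $\varphi_i=\ell_i\circ\Phi$. They are not all zero.

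We use Hironaka's principalization theorem (\cite{BM97}, Theorem 1.10), in the following form. There is a proper analytic map $\beta$ from a real-analytic manifold onto a neighborhood of $y_\infty$ such that, in suitable coordinates $t$ centered at any point of the manifold, the germs $\varphi_i\circ\beta$ generate the same ideal as a single monomial $t^\kappa$.

a) Choose preimages of the $y_n$ under $\beta$. By properness, a subsequence of them converges to a preimage of $y_\infty$. We work in the above coordinates at that point. For every $\ell$, the germ $\ell\circ\Phi\circ\beta$ is divisible by $t^\kappa$. By the Hahn--Banach theorem, the Taylor coefficients of $\Phi\circ\beta$ vanish for all monomials not divisible by $t^\kappa$. Thus $\Phi\circ\beta=t^\kappa\Psi$ with $\Psi$ analytic. We also have
\begin{equation}\label{eq:gen}
t^\kappa=\sum_ih_i\cdot(\varphi_i\circ\beta)
\end{equation}
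for some analytic germs $h_i$. Dividing by $t^\kappa$ gives $1=\sum_ih_i\ell_i(\Psi)$, so $\Psi(0)\neq0$.

b) Near $y_\infty$, the common zeros of the $\varphi_i$ are exactly the zeros of $\Phi$. Indeed, otherwise there would be common zeros $y_n\to y_\infty$ with $\Phi(y_n)\neq0$. By a) and \eqref{eq:gen} we would have $t_n^\kappa=0$ along a subsequence, hence $\Phi(y_n)=0$, a contradiction.

{\L}ojasiewicz's inequality (\cite{BM88}, Section 6) states that near one of its zeros, a real-analytic function $\varphi$ satisfies $\operatorname{dist}(y,\{\varphi=0\})\leq C|\varphi(y)|^{a}$ for some $C,a>0$. We apply it to $\varphi=\sum_i\varphi_i^2\leq C\|\Phi\|_1^2$. \qed

\subsection*{Proof of Lemma \ref{lem:apart}}
Let $\varphi\in C_c^\infty(\R^d)$. Fourier inversion in polar coordinates gives
\[
\varphi(x)=\int_{\mathbb S^{d-1}}\psi_e(e\cdot x)\,de,\qquad\psi_e(s)=\frac1{2(2\pi)^d}\int_\R\exp(irs)|r|^{d-1}\hat\varphi(re)\,dr.
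\]
The functions $r\mapsto r|r|^{d-1}\hat\varphi(re)$ are bounded in the Sobolev space $H^1(\R)$, uniformly in $e$. So the derivatives $\psi_e'$ are bounded in $L^1(\R)$. Writing $\psi_e(e\cdot x)=\int\psi_e'(s)\mathbf 1_{e\cdot x>s}\,ds$, we obtain
\begin{equation}\label{eq:vague}
\Big|\int\varphi u\Big|\leq C(\varphi)\nh{u}\qquad(u\in L^1).
\end{equation}

Next let $v\in L^1$, and let $h_n(x)=z_n+A_nx$ leave every compact subset of the affine group. We have $\int\varphi\,T_{h_n}v=\int\varphi(z_n+A_nx)v(x)\,dx$. Along a subsequence, one of three cases occurs.
\begin{itemize}
\item $\|A_n\|\to\infty$. The integrand is supported in a slab whose width tends to $0$, so the integral tends to $0$.
\item $A_n$ is bounded and $|z_n|\to\infty$. The integral tends to $0$ by dominated convergence.
\item $(z_n,A_n)\to(z,A)$ with $A$ singular. The integral tends to $\int\varphi\,dQ$, where the measure $Q$ is carried by a hyperplane.
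\end{itemize}
In all cases, $T_{h_n}v$ converges as a distribution to a finite measure that is singular with respect to Lebesgue measure, possibly zero.

If the lemma failed, we could pass to a subsequence along which the norm tends to $0$, the $\epsilon_{i,n}$ converge, and each $T_{h_{i,n}}v_i$ has such a limit. By \eqref{eq:vague}, the sum of $v_1\,dx$ and a singular measure would be zero. This contradicts $v_1\neq0$. \qed

\subsection*{Proof of Lemma \ref{lem:tail}}
Write $v(x)=A\prod_i(x-\xi_i)/\prod_j(x-\zeta_j)$ in lowest terms. There are at most $M$ conjugate pairs of non-real poles, and at least two fewer zeros than poles. Partition $\R$ according to the nearest of the points $\Re\zeta_j$. One cell $I$ satisfies $\int_I|v|\geq\|v\|_1/M$. Let $z$ be the corresponding point, and translate so that $z=0$. Define
\[
L(s)=s+\log|A|+\sum_i\max(s,\log|\xi_i|)-\sum_j\max(s,\log|\zeta_j|).
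\]
We call the finite numbers among $\log|\xi_i|$ and $\log|\zeta_j|$ breakpoints. They cut $\R$ into at most $3M$ pieces. On each piece, $L$ is affine with an integer slope at least $1-2M$. The first slope is positive and the last is negative, so $L$ attains its maximum at a breakpoint $s_0$.

For $x\in I$ we have $|x-\zeta_j|\geq|x|$, hence $|x-\zeta_j|\geq\frac12\max(|x|,|\zeta_j|)$. Also $|x-\xi_i|\leq2\max(|x|,|\xi_i|)$. Therefore $|xv(x)|\leq16^Me^{L(\log|x|)}$ on $I$, and
\begin{equation}\label{eq:mass}
\|v\|_1\leq2M\,16^M\int_\R e^{L(s)}ds.
\end{equation}

Consider a piece of slope $1-m$, and a point $s$ in it at distance at least $2T$ from all breakpoints. For complex $x$ with $|x|=e^s$, extract from each factor of $v$ its term of larger modulus. This gives $v(x)=ax^{-m}\prod_l(1-\epsilon_l)^{\pm1}$, with at most $4M$ factors and $|\epsilon_l|\leq e^{-2T}$. The constant $a$ is real and nonzero, and depends only on the piece. Since $8Me^{-2T}\leq e^{-T}/2$, we get
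\begin{equation}\label{eq:mono}
\left|\frac{v(x)}{ax^{-m}}-1\right|\leq e^{-T},\qquad|a|e^{(1-m)s}=e^{L(s)}.
\end{equation}
If $m=1$, then \eqref{eq:mono} implies $\oint_{|x|=e^s}v(x)\,dx\neq0$. But a Cauchy density has opposite residues at its two conjugate poles, and the circle encloses both or neither. So this integral is zero. It follows that the pieces of slope zero have length less than $4T$. Every other piece contributes at most $e^{L(s_0)}$ to the integral in \eqref{eq:mass}. Thus
\[
\|v\|_1\leq24M^2\,16^M\,T\,e^{L(s_0)}.
\]

Take the first piece to the right of $s_0$ that has negative slope and length at least $5T$. It exists because the last piece qualifies. Let $s_1$ be its left end and $1-m$ its slope, so that $2\leq m\leq2M$. On each piece between $s_0$ and $s_1$, the function $L$ decreases by at most $10MT$. Hence $L(s_1+2T)\geq L(s_0)-34M^2T$. With $\rho=e^{s_1+2T}$, both claims follow from \eqref{eq:mono}. \qed

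\subsection*{Proof of Lemma \ref{lem:sign}}
Say that a finite signed measure on $\R$ has at most $k$ sign changes if $\R$ splits into $k+1$ intervals, possibly points or empty, on each of which the measure has constant sign. Adding a point mass increases this number by at most $2$. Convolution with a Gaussian does not increase it (\cite{Kar}, Chapter 5).

Write $u=\sum_kb_k\mathcal N(z_k,\sigma_k^2)$ with $\sigma_1\geq\dots\geq\sigma_K$. Let $\sigma_0>\sigma_1$ and let $Q_0$ be a finite nonnegative measure. Define recursively
\[
Q_k=Q_{k-1}*\mathcal N(0,\sigma_{k-1}^2-\sigma_k^2)+b_k\delta_{z_k}.
\]
Then $Q_K*\mathcal N(0,\sigma_K^2)=Q_0*\mathcal N(0,\sigma_0^2)+u$ has at most $2K$ sign changes. The choice $Q_0=0$ gives the claim on $u$.

The function $e^{-\lambda x-x^2/(2\sigma_0^2)}$ is a positive multiple of a Gaussian density with variance $\sigma_0^2$. So, on $(0,\infty)$, the function $E$ is a pointwise limit of densities of the form $Q_0*\mathcal N(0,\sigma_0^2)$ with $\sigma_0\to\infty$. Strict alternation of $E+u$ at $2K+2$ points would persist for one of these approximations, which is impossible. \qed

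\end{document}
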